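# Limits of explicit formulas for optimal risk allocations under power risk functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether the optimal redistribution rule of $n\geq 2$ traders with risk functions $c_i|y|^{\alpha_i}$ and distinct exponents $\alpha_i>1$ can be written explicitly in terms of the total risk and the weights. A formula may use algebraic equations, linear differential equations and arbitrary smooth functions of $k$ variables. The value $k=n-1$ always suffices. We prove that $k=n-2$ does not suffice if the numbers $\alpha_i-1$ are incommensurable. For commensurable exponents, formulas with $k=n-2$ and of bounded size exist for only finitely many ratios of these numbers. In the second part the weights are fixed, and we determine all markets with even integer exponents whose rule is representable by quadratures.

*Key words:* Optimal risk allocations, expected risk, Borch's rule, superpositions of functions, Hilbert's thirteenth problem

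*JEL classification:* C61, C65, D81

## 1 Introduction

By the theorem of Borch (1962), an optimal allocation for expected risk functionals equalizes the marginal risks of the traders. Kiesel and Rüschendorf, cited below as [KR], derive this characterization in Orlicz hearts. For exponential risk functions they solve the resulting equations. For power risk functions they reach an implicit equation, their (2.26), remark that it has in general no explicit solution, and proceed numerically. We determine how far this part of their work can be made explicit.

The same equation governs exchange economies with constant relative risk aversion. Wang (1996) works with a case in which it is quadratic. For two agents with general risk aversions, Bhamra and Uppal (2014) solve it by a power series, which amounts to introducing one special function of one variable. One may therefore hope to treat many traders by combining special functions of few variables. We show that this fails for incommensurable exponents: $n$ traders require a function of $n-1$ variables, whatever smooth functions of fewer variables are admitted. For commensurable exponents we show that the size of any formula avoiding such a function tends to infinity with the degree of the equation.

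The classical impossibility results of Ritt (1922), Rosenlicht (1969) and Khovanskii (2014) concern restricted classes of functions, such as radicals and quadratures. Arbitrary functions of fewer variables are the subject of the thirteenth problem of Hilbert (1902). Continuous functions of one variable and addition suffice on compact cubes (Arnold (1957), Kolmogorov (1957)). In the analytic category, Hilbert noted that nonrepresentable functions exist, and Ostrowski (1920) gave an example which satisfies no algebraic differential equation (see Vitushkin (2004)). Stepanova (2019) constructed differentially algebraic functions of two variables which cannot be built from analytic functions of one variable and addition. Our result gives, for every $k\geq2$, a root of a single elementary equation which is not a superposition of smooth functions of $k$ variables. For $k=2$ one may take Hilbert's septic equation, up to a sign, with the exponent $7$ replaced by any positive irrational number. We know of no earlier result of this kind.

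The proof uses the logarithmic differentials of Ax (1971), in the spirit of Rosenlicht (1969, 1974). The additional idea is to change the derivation at every step of a formula. We differentiate in a direction along which the special function being introduced is constant, and show that all directions outside a plane preserve the transcendence of the shares.

Section 2 defines formulas and states the lower bound. Section 3 treats a single derivation, and Section 4 completes the proof. In Section 5 we fix the weights and classify the even exponents which allow a solution by quadratures. The numerical Example 6.3 of [KR] is not among them.

## 2 Optimal redistribution rules and explicit formulas

Let $n\geq2$ and $r_i(y)=c_i|y|^{\alpha_i}$, with $c_i>0$ and pairwise distinct $\alpha_i>1$. Traders with equal exponents share proportionally and can be merged. Put
$$\tau_i:=\frac1{\alpha_i-1},\qquad a_i:=(c_i\alpha_i)^{-\tau_i}.$$
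For $x>0$ define the marginal risk $v>0$, the shares $f_i$ and the minimal total risk $R$ by
$$\sum_{i=1}^n a_iv^{\tau_i}=x,\qquad f_i:=a_iv^{\tau_i},\qquad R:=\sum_{i=1}^n r_i(f_i).\tag{2.1}$$
Then $r_i'(f_i)=v$ for all $i$, and $\partial R/\partial x=v$. Extend the $f_i$ to odd functions of $x$. By strict convexity and $|f_i(x)|\leq|x|$, the vector $(f_i(X))$ is the unique allocation of $X\in L^{\max\alpha_i}$ minimizing $\sum\mathbf E[r_i(\xi_i)]$. Varying the $a_i$ corresponds to varying the Pareto weights.

We regard $v,f_i,R$ as analytic functions of $(x,a_1,\dots,a_n)\in(0,\infty)^{n+1}$ and write $\partial_0,\dots,\partial_n$ for the partial derivatives. The ratio $(\tau_1:\dots:\tau_n)$ is called the *type* of the market. It is *commensurable* if all $\tau_i/\tau_j$ are rational.

**Definition 2.1** *Let $U\subseteq(0,\infty)^{n+1}$ be open and nonempty, and let $k\geq0$. A $k$-formula is a sequence $g_1,\dots,g_\ell\in C^\infty(U,\mathbb C)$ in which each member $g$ satisfies one of the following conditions. The letters $b,u$ denote earlier members.*

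*F1) $g$ is a constant or a coordinate, or a sum, product, quotient or first partial derivative of earlier members. Denominators have no zeros.*

*F2) $g^m+b_{m-1}g^{m-1}+\dots+b_0=0$.*

*F3) $\partial_l^mg=b_l+\sum_{p<m}b_{lp}\,\partial_l^pg$ for every $l\in\{0,\dots,n\}$.*

*F4) $g=F(u_1,\dots,u_p)$ with $p\leq k$, where $F$ is $C^\infty$ on an open subset of $\mathbb R^p$ or holomorphic on an open subset of $\mathbb C^p$.*

*The size of the formula is the maximum of $\ell$ and all numbers $m\geq 1$ occurring in F2) and F3). A function has a $k$-formula if it equals $g_\ell$ on some $U$.*

Conditions F2) and F3) do not restrict the number of variables. They provide algebraic functions, exponentials, logarithms, powers, primitives and solutions of linear differential systems of finite rank. In particular, using the $c_i$ instead of the $a_i$ as coordinates makes no essential difference.

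**Proposition 2.2 (Upper bound)** *For all exponents, $v,f_1,\dots,f_n$ and $R$ have $(n-1)$-formulas of size $O(n)$.*

**Proof:** Let $T(b_1,\dots,b_{n-1})$ be the positive root of
$$T^{\tau_n}+\sum_{i<n}b_iT^{\tau_i}=1,\qquad b_i>0.\tag{2.2}$$
This is an analytic function, and
$$v=(x/a_n)^{1/\tau_n}\,T(b),\qquad b_i=\frac{a_i}{x}\,(x/a_n)^{\tau_i/\tau_n}.\tag{2.3}$$
The other functions are obtained from (2.1). □

Our main result shows that nothing can be gained beyond the two scalings used in (2.3).

**Theorem 2.3 (Lower bound)** *Let $n\geq2$.*

*1) If the type is incommensurable, none of $v,f_1,\dots,f_n,R$ has an $(n-2)$-formula.*

*2) For each $B$, the markets in which one of these functions has an $(n-2)$-formula of size at most $B$ belong to finitely many types.*

In 2) the constants, the functions $F$ and the set $U$ may depend arbitrarily on the exponents.

## 3 Transcendence along one derivation

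All fields have characteristic zero, and a bar denotes algebraic closure. A derivation extends uniquely to algebraic extensions and may be prescribed freely on new indeterminates. For $K\subseteq M$ let $\Omega_{M/K}$ be the $M$-vector space of Kähler differentials. The span of $dg_1,\dots,dg_p$ has dimension $\operatorname{trdeg}_KK(g_1,\dots,g_p)$.

We use the following standard facts. For 1) and 2) see Ax (1971) and Rosenlicht (1976), and for 3) see Kolchin (1973, Chapter II).

**Lemma 3.1** *Let $K\subseteq M$ be algebraically closed fields.*

*1) If $\gamma_1,\dots,\gamma_p\in K$ are linearly independent over $\mathbb Q$, $u_j\in M^\times$, and $\sum\gamma_j\,du_j/u_j=0$ in $\Omega_{M/K}$, then all $u_j$ lie in $K$.*

*Let further $\partial$ be a derivation of $M$ with $\partial K\subseteq K$ and field of constants $C=\ker\partial$.*

*2) There is an additive map $\nabla$ on $\Omega_{M/K}$ with $\nabla(g\,dh)=(\partial g)\,dh+g\,d(\partial h)$. Elements of $\ker\nabla$ which are linearly independent over $C$ are linearly independent over $M$.*

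*3) $K$ and $C$ are linearly disjoint over $K\cap C$.*

Note that $\nabla(du/u)=d(\partial u/u)$. Statement 1) also has the following consequence. If no nontrivial Laurent monomial in $u_1,\dots,u_p$ lies in $K$, then the forms $du_j/u_j$ are linearly independent over $K$. To see this, expand the coefficients of a relation in a $\mathbb Z$-basis of the group they generate.

Let $K^\sharp$ be the algebraic closure in $M$ of the field generated by $K$ and all $y\in M$ which satisfy a nontrivial homogeneous linear differential equation over $K$ with respect to $\partial$. This field is stable under $\partial$ and contains $C$.

**Proposition 3.2 (Persistence of transcendence)** *Let $K,M,\partial,C$ be as in Lemma 3.1. Let $\tau_1,\dots,\tau_n\in K\cap C$ be nonzero and span a $\mathbb Q$-vector space of dimension $s\geq2$. Suppose that $x,a_i\in K^\times$, $t_i\in M^\times$ and $\sigma\in M$ satisfy*
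$$\partial t_i=\tau_i\sigma t_i,\qquad\sum_{i=1}^na_it_i=x,\qquad\sum_{i\in I}a_it_i\neq0\ \text{ for all }I\neq\emptyset.\tag{3.1}$$
*If $\sigma\notin K$, then $\sigma\notin K^\sharp$ and*
$$\operatorname{trdeg}_{K^\sharp}K^\sharp(t_1,\dots,t_n)\geq s-1.$$

**Proof:** Renumber so that $\tau_1,\dots,\tau_s$ are linearly independent over $\mathbb Q$. In a)–c) we assume $\sigma\in K^\sharp$ and derive a contradiction.

a) *We may assume $\sigma\in L:=\overline{K(C)}$.* The element $\sigma$ is algebraic over $K(y)$ for a vector $y\in M^p$ with $\partial y=Ay$, where $A\in K^{p\times p}$. Adjoin to $M$ a $p\times p$ matrix $Y$ of indeterminates and put $\partial Y=AY$. Since the entries of $Y$ are algebraically independent over $M$, we have $\sigma\notin\overline{K(Y)}$. Moreover $\partial(Y^{-1}y)=0$. Replacing $K$ and $M$ by $\overline{K(Y)}$ and $\overline{M(Y)}$, and $C$ by the new field of constants, gives the claim.

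b) *All $t_i$ lie in $L$.* Put $t_0:=1$ and $a_0:=-x$, so that $\sum_{i=0}^na_it_i=0$. Call $i$ and $j$ equivalent if $t_i/t_j\in L$.

Elements $t_i$ from different classes are linearly independent over $L$. Otherwise take a shortest relation $y_1+\dots+y_q=0$, where the $y_j$ are nonzero $L$-multiples of such elements and $q\geq2$. Since $\sigma\in L$, we have $\partial y_j=\lambda_jy_j$ with $\lambda_j\in L$. The relation $\sum(\lambda_j-\lambda_1)y_j=0$ is shorter, so all $\lambda_j$ coincide. Then $y_2/y_1\in C\subseteq L$, which is impossible.

Hence the sum of the $a_it_i$ over each class vanishes. By (3.1) every class contains the index $0$, which proves b).

c) *We have $\sigma\in K$.* In $\Omega_{L/K}$ we have $\nabla(dt_i/t_i)=\tau_i\,d\sigma$. Choose a transcendence basis $(e_j)$ of $L$ over $K$ inside $C$ and write
$$\tau_2\frac{dt_1}{t_1}-\tau_1\frac{dt_2}{t_2}=\sum_jh_j\,de_j,\qquad h_j\in L.\tag{3.2}$$
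The left side is annihilated by $\nabla$. Thus $\sum(\partial h_j)\,de_j=0$, and all $h_j$ lie in $C$.

We compare (3.2) with an independent copy. Let $\Theta$ be a transcendence basis of $K$ over $K\cap C$. By Lemma 3.1, 3), it is also a transcendence basis of $L$ over $C$. Let $\Theta'$ be a set of new indeterminates in bijection with $\Theta$, and put
$$\widetilde L:=\overline{L(\Theta')},\qquad N:=\overline{K(\Theta')}\subseteq\widetilde L.$$
The bijection extends to an embedding $\varphi:L\to\widetilde L$ fixing $C$, and $\varphi(K)\subseteq N$. Since $\Theta'$ is algebraically independent over $L$, we have $L\cap N=K$. Extend $\partial$ to $\widetilde L$ by $\partial\Theta'=0$. Then $N$ is stable under $\partial$, and $\partial$ vanishes on $\varphi(L)=\overline{C(\Theta')}$.

Both the inclusion and $\varphi$ carry (3.2) to an identity in $\Omega_{\widetilde L/N}$, and the two right sides agree. For $q_i:=t_i/\varphi(t_i)$, subtraction gives
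$$\tau_2\,\frac{dq_1}{q_1}-\tau_1\,\frac{dq_2}{q_2}=0.$$
By Lemma 3.1, 1), we get $q_1\in N$. Therefore
$$\tau_1\sigma=\partial q_1/q_1\in N\cap L=K.$$
This contradicts $\sigma\notin K$, so $\sigma\notin K^\sharp$.

d) *The transcendence degree.* We return to the original fields. A nontrivial Laurent monomial in $t_1,\dots,t_s$ has logarithmic derivative $\lambda\sigma$ with $0\neq\lambda\in K$. Hence it does not lie in $K^\sharp$. The forms $dt_i/t_i$, $i\leq s$, in $\Omega_{M/K^\sharp}$ are therefore linearly independent over $K^\sharp$, and in particular over $C$. It follows that
$$\tau_1\frac{dt_i}{t_i}-\tau_i\frac{dt_1}{t_1},\qquad2\leq i\leq s,$$
are linearly independent over $C$. They lie in $\ker\nabla$, so they are linearly independent over $M$. Thus the $dt_i$ span a space of dimension at least $s-1$. □

## 4 Nonexistence of explicit formulas

### 4.1 A differential field of formulas

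We prove both parts of Theorem 2.3 together. If the theorem fails, there is a sequence of markets $\tau^{(\nu)}$ with $(n-2)$-formulas of bounded size, such that either

- all markets are equal and incommensurable, or
- their types are pairwise different.

After passing to a subsequence, all formulas represent the same one of $v,f_1,\dots,f_n,R$ and have the same shape. This means that they have the same length, and use the same operations, numbers $m$ and references to earlier members.

For each $\nu$ take Taylor series at a point of the domain $U_\nu$. This is a ring homomorphism which commutes with the partial derivatives. It takes values in the algebraic closure $M_0$ of the fraction field of $\mathbb C[[\zeta_0,\dots,\zeta_n]]$, and it maps functions without zeros to nonzero elements.

Let $M$ be the ultrapower of $M_0$ with respect to a nonprincipal ultrafilter on $\mathbb N$, and let $C_0\subseteq M$ be the ultrapower of $\mathbb C$. Both fields are algebraically closed. The commuting derivations $\partial_0,\dots,\partial_n$ act on $M$ and vanish on $C_0$.

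A sequence of functions, one for each $\nu$, defines an element of $M$, which we denote by the same letter. We obtain $x,a_i,v,f_i,R,g_j$, the elements $t_i:=f_i/a_i$, and distinct nonzero $\tau_i\in C_0$. Polynomial equations and inequations valid for every $\nu$ hold in $M$. The elements $x,a_1,\dots,a_n$ are algebraically independent over $C_0$, as one sees by differentiating a relation of least degree.

The dimension $s$ of the $\mathbb Q$-span of the $\tau_i$ is at least $2$. Otherwise infinitely many of the markets would have one and the same commensurable type. Further, since $t_i=v^{\tau_i}$ in each market,
$$\prod_it_i^{\,j_i}=1\quad\text{whenever } j\in\mathbb Z^n \text{ and } \sum_i j_i\tau_i=0.\tag{4.1}$$

For $\kappa\in M^{n+1}$ put $\partial_\kappa:=\sum_l\kappa_l\partial_l$ and $\sigma_\kappa:=\partial_\kappa v/v$. Then (3.1) holds for $\partial_\kappa$ and $\sigma_\kappa$; its last condition follows from the positivity of the shares. Differentiating $\sum a_it_i=x$ gives
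$$\sigma_\kappa=\frac{\kappa_0-\sum_{i=1}^n\kappa_it_i}{D},\qquad D:=\sum_{i=1}^na_i\tau_it_i\neq0.\tag{4.2}$$

### 4.2 Admissible fields

We call a subfield $K\subseteq M$ *admissible* if it is algebraically closed, contains $C_0(x,a)$, is stable under all $\partial_l$, and satisfies $\operatorname{trdeg}_KK(t)\geq s-1$.

**Lemma 4.1** *The field $K_0:=\overline{C_0(x,a)}$ does not contain $\sigma:=\partial_0v/v$, and it is admissible.*

**Proof:** We have $\sigma=1/D\neq0$. Suppose $\sigma\in K_0$. The sums $S_p:=\sum a_i\tau_i^pt_i$ satisfy $S_0=x$ and $\partial_0S_p=\sigma S_{p+1}$, so they all lie in $K_0$. By Vandermonde's determinant, all $t_i$ lie in $K_0$.

Put $K_*:=\overline{C_0(a)}$. In $\Omega_{K_0/K_*}$ we have $dg=(\partial_0g)\,dx$, and hence $\tau_j\,dt_i/t_i-\tau_i\,dt_j/t_j=0$. Choose $i,j$ with $\tau_i/\tau_j\notin\mathbb Q$. Lemma 3.1, 1) gives $t_i\in K_*$. Then $\partial_0t_i=0$, contradicting $\sigma\neq0$.

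So $\sigma\notin K_0$, and Proposition 3.2, applied to $\partial_0$, shows that $K_0$ is admissible. □

The next lemma supplies the directions in which Proposition 3.2 can be applied. It uses Bertini's theorem in the following form (Jouanolou (1983, Théorème 6.3)). Let $Z$ be an irreducible variety over an algebraically closed field of characteristic zero, and let $h:Z\to\mathbb A^n$ be a morphism whose image has dimension at least $2$. Then, for indeterminates $x,a_i$, the section $\sum a_ih_i=x$ is geometrically irreducible and geometrically reduced.

**Lemma 4.2 (Exceptional directions)** *For an admissible field $K$ the following statements hold.*

*1) $t_1,\dots,t_n$ are linearly independent over $K$.*

*2) The $K$-vector space $\{\kappa\in K^{n+1}\mid\sigma_\kappa\in K\}$ has dimension at most $2$.*

*3) None of $v,f_1,\dots,f_n,R$ lies in $K$.*

**Proof:** 1) By (4.1), the assignment $\tau_i\mapsto t_i$ extends to a homomorphism from $\sum\mathbb Z\tau_i\cong\mathbb Z^s$ to $M^\times$. Let $w_1,\dots,w_s$ be the images of a basis. Then $K(w)=K(t)$ and $t_i=w^{\mu_i}$, where the $\mu_i\in\mathbb Z^s$ are distinct, nonzero and generate $\mathbb Z^s$.

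The monomial map $W\mapsto(W^{\mu_i})_i$ on the $s$-dimensional torus has an image of dimension $s\geq2$. By Bertini's theorem,
$$Q(W):=\sum_ia_iW^{\mu_i}-x$$
is irreducible in $K[W_1^{\pm1},\dots,W_s^{\pm1}]$. The prime ideal of Laurent polynomials vanishing at $w$ contains $Q$ and, by admissibility, has height at most one. Hence it is generated by $Q$.

Suppose that $G=\sum\kappa_iW^{\mu_i}\neq0$, with $\kappa_i\in K$, vanishes at $w$. Then $G=QH$, and the Newton polytopes satisfy
$$\mathcal N(Q)+\mathcal N(H)=\mathcal N(G)\subseteq\mathcal N(Q).$$
This forces $\mathcal N(H)=\{0\}$, so $H\in K^\times$. But $Q$ has a nonzero constant term and $G$ has none.

2) The map $\kappa\mapsto\sigma_\kappa$ is $K$-linear. If $\sigma_\kappa=0$, then (4.2) gives $\sum_i(\kappa_i-\kappa_0a_i/x)t_i=0$. By 1), $\kappa$ is a multiple of $(x,a_1,\dots,a_n)$. The kernel thus has dimension at most one, and the preimage of $K$ has dimension at most two.

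3) If $v$ or some $f_i$ lies in $K$, then $\sigma_\kappa=\partial_\kappa v/v=\partial_\kappa t_i/(\tau_it_i)$ lies in $K$ for every $\kappa\in K^{n+1}$. This contradicts 2), as $n+1\geq3$. Finally, $R\in K$ would imply $v=\partial_0R\in K$. □

### 4.3 The lower bound and superpositions

**Proof of Theorem 2.3:** Let $K$ be admissible and contain $g_1,\dots,g_{j-1}$. We construct an admissible $K'\supseteq K$ containing $g:=g_j$. Starting from $K_0$, this places $g_\ell$ in an admissible field, contrary to Lemma 4.2, 3).

In cases F1) and F2) take $K'=K$.

In case F3) let $E$ be the $K$-span of $1$ and the derivatives $\partial^\beta g$ with $\beta_l<m$ for all $l$. Differentiating the equations in F3) and using induction on the total order shows that $E$ contains every derivative of $g$. So $E$ is finite dimensional and stable under all $\partial_l$. Put $K':=\overline{K(E)}$. By Lemma 4.2, 2), there is $\kappa\in K^{n+1}$ with $\sigma_\kappa\notin K$. Every element of $E$ satisfies a linear differential equation over $K$ with respect to $\partial_\kappa$. Hence $K'\subseteq K^\sharp$ for this derivation.

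In case F4) let $F_\beta\in M$ be the element defined by the functions $(\partial^\beta F)(u_1,\dots,u_p)$, for $\beta\in\mathbb N_0^p$. The chain rule gives
$$\partial_lF_\beta=\sum_{q=1}^pF_{\beta+\mathbf e_q}\,\partial_lu_q.\tag{4.3}$$
So $K':=\overline{K(F_\beta:\beta\in\mathbb N_0^p)}$ contains $g$ and is stable under all $\partial_l$. The equations $\partial_\kappa u_1=\dots=\partial_\kappa u_p=0$ define a subspace of $K^{n+1}$ of dimension at least
$$n+1-p\geq3.$$
By Lemma 4.2, 2), it contains a vector $\kappa$ with $\sigma_\kappa\notin K$. By (4.3) all $F_\beta$ are constants of $\partial_\kappa$. Again $K'\subseteq K^\sharp$.

In both cases Proposition 3.2 yields
$$\operatorname{trdeg}_{K'}K'(t)\geq\operatorname{trdeg}_{K^\sharp}K^\sharp(t)\geq s-1,$$
so $K'$ is admissible. □

**Corollary 4.3 (Superpositions)** *Let $k\geq2$ and $n=k+2$. For distinct $\tau_1,\dots,\tau_n>0$ let $T$ be the function of $k+1$ variables defined by (2.2).*

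*1) If some $\tau_i/\tau_j$ is irrational, then on no nonempty open set is $T$ a finite superposition of $C^\infty$ functions of $k$ variables.*

*2) For each $B$ there are only finitely many integer vectors $\tau$ with greatest common divisor $1$ for which $T$ is, on some nonempty open set, a superposition of at most $B$ such functions, counted with repetitions.*

**Proof:** Put $\alpha_i=1+1/\tau_i$. The map $(x,a)\mapsto b$ in (2.3) is continuous and onto $(0,\infty)^{n-1}$. Inserting a superposition of $B$ functions into (2.3) gives a $k$-formula for $v$ of size $B+O(n)$. Now apply Theorem 2.3. □

**Example 4.4** The positive root of $T^{\theta}+b_3T^3+b_2T^2+b_1T=1$ is not a superposition of smooth functions of two variables if $\theta>0$ is irrational. For integers $\theta\to\infty$, the number of such functions needed tends to infinity.

**Remark:** By Kolmogorov's theorem, smoothness cannot be replaced by continuity. Our proof of the finiteness statements gives no effective bound. It does not exclude a formula for any given commensurable type, and in particular it does not decide Hilbert's case $\theta=7$. Infinite series and definite integrals with parameters are not among the operations of Definition 2.1. □

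## 5 Fixed weights and solvability by quadratures

We now fix the $a_i$ and regard the shares as functions of $x$ alone. A function is *representable by quadratures* if its germ lies in a field obtained from $\mathbb C(x)$ by finitely many adjunctions of primitives and exponentials of primitives. This includes radicals.

For incommensurable types no choice of weights helps. For quadratures this is a statement of the kind studied by Rosenlicht (1969). Section 3 gives it for linear equations of any order.

**Proposition 5.1** *If the type is incommensurable, then for any fixed weights no $f_i$ lies in a field obtained from $\mathbb C(x)$ by finitely many adjunctions of algebraic functions and of solutions of linear differential equations with their derivatives.*

**Proof:** Work in the algebraic closure of the field of meromorphic germs, with $\partial=d/dx$ and $\sigma=v'/v$. The proof of Lemma 4.1, with $K_*=\mathbb C$, shows $\sigma\notin\overline{\mathbb C(x)}$. By Proposition 3.2, $\sigma$ remains outside the field after any finite number of passages from $K$ to $K^\sharp$. The claim follows from $\sigma=f_i'/(\tau_if_i)$. □

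We turn to the exponents considered in (2.26) of [KR], namely even integers $\alpha_1>\dots>\alpha_n\geq2$. Let $m_1<\dots<m_n$ be the positive integers with greatest common divisor $1$ which are proportional to the $\tau_i$. They are all odd. With $t:=v^{\tau_1/m_1}$, equation (2.1) becomes
$$P(t):=\sum_{i=1}^na_it^{m_i}=x,\qquad f_i=a_it^{m_i}.\tag{5.1}$$

Two classical results are needed.

- An algebraic function representable by quadratures is representable by radicals (see Khovanskii (2014)).
- The inverse of a complex polynomial is representable by radicals if and only if the polynomial is a composition of powers, Chebyshev polynomials $T_p$ and polynomials of degree at most $4$ (Ritt (1922)).

For odd $p\geq3$ we use the Dickson polynomials
$$E_{p,\gamma}(t):=\sum_{j=0}^{(p-1)/2}\frac p{p-j}\binom{p-j}j\gamma^jt^{p-2j},\qquad E_{p,\gamma}\Big(z-\frac\gamma z\Big)=z^p-\frac{\gamma^p}{z^p}.\tag{5.2}$$
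Here $E_{p,0}(t)=t^p$, and $E_{p,-\delta^2}(t)=2\delta^pT_p(t/(2\delta))$ for $\delta\neq0$.

**Theorem 5.2 (Characterization of solvable markets)** *For distinct even exponents and fixed positive weights the following statements are equivalent:*

*1) Some share is representable by quadratures.*

*2) All shares are representable by radicals.*

*3) $P/a_n$ is a composition of polynomials $E_{p,\gamma}$ with odd $p\geq3$ and $\gamma\geq0$.*

*For given even exponents, weights with these properties exist if and only if*
$$(m_1,\dots,m_n)=(e,\,e+2,\,\dots,\,e+2(n-1))\quad\text{for an odd divisor } e \text{ of } n-1.\tag{5.3}$$

**Proof:** 3) ⇒ 2) By (5.2), each factor is inverted by a square root and a $p$-th root. The implication 2) ⇒ 1) is clear.

1) ⇒ 3) The algebraic function $t=(f_i/a_i)^{1/m_i}$ is representable by quadratures, so Ritt's theorem applies to $P$. The degree of $P$ is odd, and every cubic equals $t^3$ or $T_3$ up to affine maps on both sides. Inserting affine maps, we can write $P/a_n$ as a composition of monic polynomials vanishing at $0$. Each of them equals $t^p$ or $T_p$, with odd $p\geq3$, up to affine maps on both sides.

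We claim that all factors are real, odd and strictly increasing on $\mathbb R$. The polynomial $P/a_n$ has these properties. Suppose $H=G\circ h$ has them, where $G,h$ are monic and $h(0)=0$. At infinity,
$$H^{1/\deg G}=h+O(1).$$
The left side is $t^{\deg h}$ times a real power series in $t^{-2}$. Thus $h$ is real and odd. It is injective on $\mathbb R$ because $H$ is, and so it is an increasing bijection. Consequently $G=H\circ h^{-1}$ is real, odd and strictly increasing. The claim follows by induction.

Since a factor of degree $p$ is odd, its coefficient of $t^{p-1}$ and its constant term vanish. So both affine maps belonging to it fix $0$, and the factor is $E_{p,\gamma}$ for some $\gamma\in\mathbb C$. Its coefficient $p\gamma$ is real. For $\gamma<0$ it would be a real rescaling of $T_p$, which is not monotone. Hence $\gamma\geq0$.

It remains to prove the last assertion. Write $[e,e']$ for the set of odd integers between $e$ and $e'$, and assume 3). The innermost factor has $\gamma>0$, since the $m_i$ have no common divisor. Its exponents therefore form the set $[1,p]$.

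Suppose that $h$ has nonnegative coefficients and exponent set $[e,eq]$, with $e,q$ odd and $q\geq3$. For odd $j$, the exponent set of $h^j$ is $[je,jeq]$. Thus $E_{p,0}\circ h$ has exponent set $[pe,peq]$. For $\gamma>0$ the exponent set of $E_{p,\gamma}\circ h$ is
$$\bigcup_{j=1,3,\dots,p}[je,jeq]=[e,epq],$$
because $(j+2)e\leq jeq$. By induction, the exponents of $P$ form a set $[e,eq]$ of the same kind. Counting them gives $n-1=e(q-1)/2$, which is (5.3).

Conversely, given (5.3), put $q:=1+2(n-1)/e$. The coefficients of $(E_{q,1})^e$ are positive weights satisfying 3). □

**Example 5.3** For $n=2$, condition (5.3) reads $\alpha_1-1=3(\alpha_2-1)$. Equation (5.1) is then cubic and is solvable for all weights.

For $n=3$ the only possibility is $m=(1,3,5)$, and by (5.2) the weights must satisfy $a_2^2=5a_1a_3$. The smallest such exponents are $\alpha=(16,6,4)$. For $a=(5,5,1)$ the optimal shares are
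$$(f_1,f_2,f_3)=(5t,\,5t^3,\,t^5),\qquad t=z-\frac1z,\qquad z=\Big(\frac{x+\sqrt{x^2+4}}2\Big)^{1/5}.$$

Example 6.3 of [KR] has $\alpha=(6,4,2)$ and hence $m=(3,5,15)$. For these exponents no share is representable by quadratures, whatever the positive weights.

## Bibliography

V. I. Arnold. On functions of three variables. *Dokl. Akad. Nauk SSSR*, 114:679–681, 1957.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

H. S. Bhamra and R. Uppal. Asset prices with heterogeneity in preferences and beliefs. *Review of Financial Studies*, 27:519–580, 2014.

K. Borch. Equilibrium in a reinsurance market. *Econometrica*, 30:424–444, 1962.

D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.*, 8:437–479, 1902.

J.-P. Jouanolou. *Théorèmes de Bertini et applications.* Birkhäuser, 1983.

A. Khovanskii. *Topological Galois Theory.* Springer, 2014.

S. Kiesel and L. Rüschendorf [KR]. Optimal risk allocation for convex risk functionals in general domains. Preprint, University of Freiburg. Equation and example numbers refer to this version.

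E. R. Kolchin. *Differential Algebra and Algebraic Groups.* Academic Press, 1973.

A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114:953–956, 1957.

A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8:241–298, 1920.

J. F. Ritt. On algebraic functions which can be expressed in terms of radicals. *Trans. Amer. Math. Soc.*, 24:21–30, 1922.

M. Rosenlicht. On the explicit solvability of certain transcendental equations. *Publ. Math. IHÉS*, 36:15–22, 1969.

M. Rosenlicht. The nonminimality of the differential closure. *Pacific J. Math.*, 52:529–537, 1974.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.*, 65:485–492, 1976.

M. A. Stepanova. Analytic complexity of differential algebraic functions. *Sbornik: Mathematics*, 210:1774–1787, 2019.

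A. G. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Mathematical Surveys*, 59:11–25, 2004.

J. Wang. The term structure of interest rates in a pure exchange economy with heterogeneous investors. *Journal of Financial Economics*, 41:75–110, 1996.
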